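\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ER}{\mathrm{ER}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\nxt}{next}

\title{Geometric Averaging for Entropic Risk Adaptive Control:\\ The Exact Price of an Unknown Model}
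\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The classical objective of risk-averse control is the growth rate of the entropic risk of the total reward. Its optimal value in a known Markov decision process is given by a spectral radius. With an unknown model, exponentially rare failures of learning affect the growth rate, and the optimal value has remained undetermined. In this paper, we characterise the attainable growth rates for every class of finite Markov decision processes, with no ergodicity or identifiability assumption. The answer is expressed through geometric averages of the candidate models. We design a posterior-based algorithm, ERGA, and prove a lower bound that matches its guarantee exactly. This yields the minimax price of learning and the Bayes-optimal growth rate, and it decides when a self-optimising policy exists.
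\end{abstract}

\section{Introduction}

Adaptive control is the problem of operating a system while learning its dynamics. Its first question is whether a \emph{self-optimising} policy exists, that is, a single policy whose long-run performance in every candidate model equals that of a controller who knows the model. For the expected average reward in ergodic Markov decision processes (MDPs), positive answers go back to \citet{mandl} and \citet{kumar}.

A controller with exponential utility instead minimises the growth rate of $\gamma^{-1}\log\EE\exp(-\gamma\sum_{t\le n}X_t)$, the entropic risk of all the rewards she collects. \citet{howard} introduced this criterion for a known model. With an unknown model, the usual argument for self-optimisation breaks down. A history that misleads the controller for $n$ rounds has exponentially small probability, but the criterion gives it an exponentially large weight.

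This paper determines the best growth rate that a controller can guarantee without knowing the model. To our knowledge, this question was open even for two candidate models of an irreducible MDP. We show that it reduces to a family of control problems with \emph{known} dynamics, one for each weighted geometric average of the candidates.

\subsection{Related Work}

\citet{howard} expressed the risk of a stationary policy through a Perron root, and \citet{anantharam} gave a variational formula for the optimal growth rate in the reward-maximising version. \citet{borkar} proved convergence of a risk-sensitive Q-learning scheme. \citet{duncan} gave adaptive procedures that aim at near-optimality by committing to one of finitely many control functions after a learning period. Our lower bound shows that, once learning failures are charged inside the exponential, a loss per round is in general unavoidable. \citet{bauerle} developed dynamic programming for partially observed risk-sensitive problems with a finite horizon or discounting. \citet{dimasi} treated the long-run criterion under mixing conditions on the hidden state, which a fixed unknown parameter does not satisfy. \citet{rantzer} bounded the optimal gain in a related worst-case problem for finite sets of linear systems.

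In the learning literature, entropic risk is usually applied to one pull or one episode at a time, and the resulting gaps are added. This is the approach of \citet{maillard} for bandits and \citet{fei} for MDPs, and \citet{chang} takes it for general risk functionals. \citet{essakine} and \citet{bahrami} bounded the sample complexity of finding a good policy. These guarantees do not control the risk of the learner's own total reward. \citet{fan} showed that optimised bandit algorithms have heavy regret tails, and \citet{panda} studied these tails for nonparametric classes. \citet{simchi} found the order of the trade-off between expected regret and tail risk.

Two papers are closest to ours. \citet{ang} proposed ERTS for Gaussian bandits. It turns the posterior into one surrogate model and plays the arm of least entropic risk in that model. Their analysis splits a deviation into a quadratic part for the mean and a part $h(x)=(x-1-\log x)/2$ for the precision. Our algorithm also acts on a surrogate, but forms it by geometric averaging instead of sampling. For Gaussian arms this gives their index with the same two parts subtracted; see \eqref{eq:index}. \citet{foster} bounded the regret in general problems with independent rounds from above and below by versions of the decision--estimation coefficient. For one state, our formula is a Bayesian form of that coefficient with the KL divergence reversed. Under the entropic criterion our two bounds coincide, and they cover a single trajectory of an MDP without resets.

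We also borrow several techniques. Biasing a likelihood towards models with a good optimal value is due to \citet{kumar}; see also \citet{zhang}. Meeting many targets through their weighted averages is the approachability idea of \citet{blackwell}, extended to Markov systems by \citet{shimkin}. Keeping track of the models not yet refuted is standard for multiple-environment MDPs \citep{raskin}. The H\"older step in our lower bound is the one behind the convexity theorem of \citet{kingman}.

\subsection{Contributions}
\begin{itemize}
\item \textbf{ERGA algorithm:} We give a deterministic algorithm that repeatedly solves the Howard--Matheson problem for the geometric average of the models under a biased, tempered posterior.
\item \textbf{Exact characterisation:} Theorems~\ref{thm:upper} and~\ref{thm:lower} determine which model-dependent growth rates one policy can attain simultaneously. The class may be infinite, its models may have different supports, and actions may be irreversible. The minimax and Bayes values follow.
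\item \textbf{Rates and closed forms:} For finite ergodic classes with bounded likelihood ratios, we find the minimax regret up to an additive $O(\sqrt n)$. For $K$ Gaussian arms with unknown means and unknown variances at most $\sigma_{\max}^2$, the price of learning is exactly $(K-1)\gamma\sigma_{\max}^2/2$ per round.
\end{itemize}

Section~\ref{sec:problem} sets up the problem and Section~\ref{sec:alg} describes ERGA. Section~\ref{sec:bounds} states the bounds, Section~\ref{sec:outline} outlines the two main proofs, and Section~\ref{sec:conc} concludes. Full proofs are in Appendix~A.

\section{Problem formulation}\label{sec:problem}

Fix a risk parameter $\gamma>0$. We write $r(M)$ for the spectral radius of a matrix $M$, and $(x)^+=\max\{x,0\}$.

\begin{definition}
The \emph{entropic risk} of a reward $X$ is $\ER_\gamma(X):=\gamma^{-1}\log\EE[e^{-\gamma X}]$.
\end{definition}

The state set $\cS$ and the action set $\cA$ are finite, and the initial state is $s_1$. In round $t$ the controller is in state $S_t$, takes action $A_t$, and observes $Y_t=(X_t,S_{t+1})\in\RR\times\cS$, where $X_t$ is the reward. We call $e_t=(S_t,A_t,Y_t)$ the $t$-th step. Policies may be randomised and may use the whole history.

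The model $\theta$ is an unknown member of a known class $\Theta$. Under $\theta$, the outcome of $(s,a)$ has density $p_\theta(\cdot\mid s,a)$ with respect to a fixed probability measure $\nu$. (A $\sigma$-finite reference measure can be replaced by an equivalent probability measure without changing any risk or matrix below.) Define the \emph{weight}
\[
w_\theta(s,a,y):=e^{-\gamma x}p_\theta(y\mid s,a),\qquad y=(x,s'),
\]
which we assume to be $\nu$-integrable. Let $\PP_0^\pi$ be the law of the process when actions follow $\pi$ and each $Y_t$ is drawn from $\nu$ independently of the past and of $A_t$. The risk of $\pi$ and its growth rate are
\begin{equation}\label{eq:J}
J_n(\pi,\theta):=\ER_\gamma\Big(\sum_{t=1}^nX_t\Big)=\frac1\gamma\log\EE_0^\pi\prod_{t=1}^n w_\theta(e_t),
\qquad J(\pi,\theta):=\limsup_{n\to\infty}\frac{J_n(\pi,\theta)}n .
\end{equation}
Both $J(\pi,\theta)$ and $J^*(\theta):=\inf_\pi J(\pi,\theta)$ are finite, since each $\int w_\theta(s,a,\cdot)\,d\nu$ is positive and finite.

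\begin{definition}
A function $g:\Theta\to\RR$ is \emph{attainable} if some policy has $J(\pi,\theta)\le g(\theta)$ for all $\theta$. A policy attaining $J^*$ is \emph{self-optimising}. The \emph{price of learning} is
\[
V:=\inf_\pi\sup_{\theta\in\Theta}\{J(\pi,\theta)-J^*(\theta)\}.
\]
\end{definition}

To allow continuous rewards, we impose two regularity conditions throughout.
\begin{itemize}
\item[(R1)] Only finitely many distinct sets occur as supports $\{w_\theta>0\}$.
\item[(R2)] $\Theta$ is a separable metric space, and for all $\theta,s,a$ and $q>0$,
\[
\int_{\{w_\theta>0\}}w_\theta\,(w_\theta/w_{\theta'})^q\,d\nu\to\int w_\theta\,d\nu\qquad\text{as }\theta'\to\theta .
\]
\end{itemize}
They hold for every finite class, with the discrete metric. With the Euclidean metric on the parameters, they hold for \emph{every} class whose rewards lie in a fixed finite set, and for every class with nondegenerate Gaussian rewards.

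\paragraph{Domains.} An \emph{information state} is a pair $z=(s,B)$, where $B$ is the set of models not yet refuted. Formally, $B$ is a nonempty union of classes of models with equal support, so the set $\cZ$ of information states is finite. The process starts at $Z_1=z_1:=(s_1,\Theta)$ and moves by
\[
\nxt\big((s,B),a,y\big):=\big(s',\{\theta\in B:w_\theta(s,a,y)>0\}\big).
\]
We call $z'\in\cZ$ a \emph{successor} of $(z,a)$ if $\nu\{y:\nxt(z,a,y)=z'\}>0$.

A \emph{domain} is a set $D\subseteq\cZ\times\cA$ whose projection $\cZ_D$ on $\cZ$ contains $z_1$ and all successors of pairs in $D$. It lists the choices that the controller is ever prepared to make. There are finitely many domains. A \emph{rule} of $D$ is a map $f:\cZ_D\to\cA$ with $(z,f(z))\in D$ for all $z$.

\paragraph{Geometric averages.} Let $\cP$ be the set of finitely supported distributions on $\Theta$, and write $\ip{\rho}{g}=\sum_\theta\rho(\theta)g(\theta)$. For $\rho\in\cP$ and $z=(s,B)$, put
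\[
w_\rho:=\prod_{\theta\in\supp\rho}w_\theta^{\rho(\theta)},\qquad
W_\rho(z,a,z'):=\int w_\rho(s,a,y)\,\one\{\nxt(z,a,y)=z'\}\,\nu(dy).
\]
We do not renormalise this average. Let $\cZ_{D,\rho}:=\{(s,B)\in\cZ_D:\supp\rho\subseteq B\}$, which contains $z_1$. If $z\in\cZ_{D,\rho}$, $(z,a)\in D$ and $W_\rho(z,a,z')>0$, then $z'\in\cZ_{D,\rho}$. For a rule $f$, let $W_\rho^f$ be the matrix $(W_\rho(z,f(z),z'))$ indexed by $\cZ_{D,\rho}$. The optimal risk rate of the averaged model is
\begin{equation}\label{eq:lambda}
\lambda_D(\rho):=\frac1\gamma\log\min_{f\text{ a rule of }D}r(W_\rho^f)\in[-\infty,\infty).
\end{equation}
We denote by $f_\rho$ the first minimiser in a fixed ordering of the rules.

In two standard cases the full domain $\cZ\times\cA$ minimises $\lambda_D(\rho)$ for every $\rho$, and we write $\lambda(\rho)$ for its value.
\begin{itemize}
\item A class is \emph{ergodic} if its models share one support and every map $f:\cS\to\cA$ induces an irreducible chain. Then $\cZ$ can be identified with $\cS$. Irreducibility gives $\cZ_D=\cS$ for every domain, so the full domain only enlarges the set of rules.
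\item A \emph{bandit} has $|\cS|=1$. Put $\lambda_a(\rho):=\gamma^{-1}\log\int w_\rho(a,\cdot)\,d\nu$. Each row sum of $W_\rho^f$ equals $e^{\gamma\lambda_a(\rho)}$ for some $a$. Hence $\lambda_D(\rho)\ge\min_a\lambda_a(\rho)$, and a constant rule of the full domain gives equality.
\end{itemize}

\section{The ERGA Algorithm}\label{sec:alg}

Entropic Risk Geometric Averaging (ERGA) takes a target $g$, a domain $D$ and a finite set $F\subseteq\Theta$. Algorithm~\ref{alg:update} maintains a score $\ell_\theta$ for each $\theta\in F$. After $t$ rounds, this score is the likelihood of $\theta$ times $e^{-\gamma tg(\theta)}$, up to a factor common to all models. Algorithm~\ref{alg:erga} tempers the scores to obtain a posterior $\rho$, and follows the least risky rule of the averaged model for $L$ rounds. Outside $\cZ_D$, which happens with probability zero under every model, it acts arbitrarily.

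\begin{algorithm}[ht]
\caption{$\mathrm{Update}(z,\ell,a,y)$}\label{alg:update}
\begin{algorithmic}[1]
\STATE \textbf{Input:} Information state $z=(s,B)$, scores $\ell$, action $a$, outcome $y$
\STATE Set $\ell_\theta\leftarrow\ell_\theta\,e^{-\gamma g(\theta)}w_\theta(s,a,y)$ for each $\theta\in F$
\STATE Set $z\leftarrow\nxt(z,a,y)$
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[ht]
\caption{Entropic Risk Geometric Averaging (ERGA)}\label{alg:erga}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $\gamma$, $g$, $D$, $F$, exponent $\eta\in(0,1]$, block length $L$, current $z=(s,B)\in\cZ_D$
\STATE Set $\ell_\theta=\one\{\theta\in B\}$ for each $\theta\in F$
\FOR{blocks $k=1,2,\dots$}
\STATE If $\ell\ne0$, set $\rho(\theta)\propto\ell_\theta^\eta$ and $f=f_\rho$; otherwise let $f$ be any rule of $D$
\FOR{$L$ rounds}
\STATE Play $a=f(z)$, observe $y$, and call $\mathrm{Update}(z,\ell,a,y)$
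\ENDFOR
\ENDFOR
\end{algorithmic}
\end{algorithm}

For Gaussian bandits the choice has a closed form. Let arm $i$ have mean $\mu_i$ and precision $\kappa_i=1/\sigma_i^2$, viewed as random variables under $\rho$. Put $\bar\kappa_i=\EE_\rho\kappa_i$ and $m_i=\EE_\rho[\kappa_i\mu_i]/\bar\kappa_i$. Since
$\EE_\rho[\kappa_i(x-\mu_i)^2]=\bar\kappa_i(x-m_i)^2+\EE_\rho[\kappa_i(\mu_i-m_i)^2]$,
the geometric average of the densities is a multiple of the $\cN(m_i,1/\bar\kappa_i)$ density. Integrating gives
\begin{equation}\label{eq:index}
\lambda_i(\rho)=-m_i+\frac{\gamma}{2\bar\kappa_i}-\frac1\gamma\,\EE_\rho\Big[\frac{\kappa_i(\mu_i-m_i)^2}{2}+h\Big(\frac{\kappa_i}{\bar\kappa_i}\Big)\Big].
\end{equation}
The first two terms are the ERTS index of \citet{ang} at $(m_i,\bar\kappa_i)$. The last term favours arms on whose mean or precision the models disagree. In a general MDP, exploration arises in the same way: a geometric average loses mass wherever the models disagree, and this lowers the spectral radius of rules that go there.

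\section{Risk Bounds for ERGA and Lower Bounds}\label{sec:bounds}

\begin{theorem}[Upper Bound]\label{thm:upper}
Let $D$ be a domain and let $g:\Theta\to\RR$ satisfy
\begin{equation}\label{eq:cond}
\lambda_D(\rho)\le\ip{\rho}{g}\qquad\text{for all }\rho\in\cP .
\end{equation}
Then ERGA, restarted on a suitable deterministic schedule of parameters $(F,\eta,L)$, is a policy $\pi$ with $J(\pi,\theta)\le g(\theta)$ for all $\theta\in\Theta$.
\end{theorem}

\begin{theorem}[Lower Bound]\label{thm:lower}
For every policy $\pi$ there is a domain $D$ such that
\[
\ip{\rho}{J(\pi,\cdot)}\ge\lambda_D(\rho)\qquad\text{for all }\rho\in\cP .
\]
\end{theorem}

\begin{remark}
Thus \emph{$g$ is attainable if and only if \eqref{eq:cond} holds for some domain}. The attainable set is a finite union of convex sets, and it is convex for ergodic classes and for bandits. The union is needed in general. Suppose that the first action selects one of two absorbing states, and that two models disagree on which is better. Any action taken with positive probability then counts in full towards the growth rate, so randomisation cannot interpolate between the two choices.
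\end{remark}

\begin{corollary}[Optimal Values]\label{cor:values}
\leavevmode
\begin{itemize}
\item[(a)] The infimum defining $V$ is attained, and
\[
V=\min_D\sup_{\rho\in\cP}\big\{\lambda_D(\rho)-\ip{\rho}{J^*}\big\}.
\]
A self-optimising policy exists if and only if this number is zero. For ergodic classes and bandits, $V=\sup_\rho\{\lambda(\rho)-\ip{\rho}{J^*}\}$.
\item[(b)] Let $\Theta$ be finite and let $\theta$ be drawn from any prior with full support. The least growth rate of the entropic risk under the joint law of model and rewards is $\min_D\sup_\rho\lambda_D(\rho)$.
\item[(c)] Let $\Theta$ be ergodic with finitely many reward values, and let it contain a segment of models $\theta_\varepsilon$ with densities $p+\varepsilon\dot p$, $|\varepsilon|\le\varepsilon_0$. Suppose two stationary policies are optimal for $\theta_0$ and their risk rates have different derivatives at $\varepsilon=0$. Then $V>0$.
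\end{itemize}
\end{corollary}

\begin{remark}
Part (c) holds however small $\gamma$ is, in contrast with the risk-neutral theory. A finite class can instead have a threshold. Take two Gaussian arms of variance $\sigma^2$, with means $(\Delta,0)$ or $(0,\Delta)$. For $\rho=(p,1-p)$ with $p\le1/2$, formula \eqref{eq:index} gives $\lambda(\rho)-\ip{\rho}{J^*}=p\Delta-p(1-p)\Delta^2/(2\gamma\sigma^2)$. This is convex in $p$, so
\[
V=\Big(\frac\Delta2-\frac{\Delta^2}{8\gamma\sigma^2}\Big)^+ .
\]
For $\Delta>0$, a self-optimising policy therefore exists exactly when $\gamma\le\Delta/(4\sigma^2)$.
\end{remark}

We next consider a finite horizon. Define the regret by $\mathcal R_n(\pi,\theta):=J_n(\pi,\theta)-\inf_{\pi'}J_n(\pi',\theta)$.

\begin{theorem}[Finite Horizon]\label{thm:rate}
Let $\Theta$ be finite and ergodic, with all ratios $p_\theta/p_{\theta'}$ bounded on the common support. There is a constant $C$, depending on $\Theta$ and $\gamma$, such that for all $n\ge1$,
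\[
nV-C\le\inf_\pi\max_\theta\mathcal R_n(\pi,\theta)\le nV+C\sqrt n .
\]
ERGA achieves the upper bound with the full domain, $F=\Theta$, $g=J^*+V$, $L=1$ and $\eta=n^{-1/2}$.
\end{theorem}

Adding a constant to $g$ does not change ERGA, so this policy does not need to compute $V$. Finally, we evaluate the price for the class studied by \citet{ang}.

\begin{theorem}[Gaussian Bandits]\label{thm:gauss}
Let $\Theta$ be the class of $K$-armed Gaussian bandits with arbitrary means and with variances in $(0,\sigma_{\max}^2]$.
\begin{itemize}
\item[(a)] The price of learning is $V=(K-1)\gamma\sigma_{\max}^2/2$.
\item[(b)] Suppose that, in every model with a unique least risky arm, $\pi$ pulls the other arms $o(n)$ times in expectation. Then $J(\pi,\theta)=\max_i\{-\mu_i+\gamma\sigma_i^2/2\}$ for every $\theta$.
\end{itemize}
\end{theorem}

\begin{remark}
Part (b) is a form of the fragility found by \citet{fan}. Every policy with sublinear per-pull regret has the same growth rate as always playing the \emph{worst} arm, so for $K\ge2$ its worst-case loss per round is unbounded. The factor $K-1$ in part (a) also appears in the square-loss decision--estimation coefficient of a bandit \citep{fosternotes}.
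\end{remark}

\section{Proof Outlines for Theorems~\ref{thm:upper} and~\ref{thm:lower}}\label{sec:outline}

Theorem~\ref{thm:upper}: By \eqref{eq:J}, we must keep $\EE_0\ell_\theta$ subexponential for all $\theta$ at once. Every score is at most the potential $(\sum_\theta\ell_\theta^\eta)^{1/\eta}$. During a block, this potential is multiplied by the power mean of order $\eta$, under $\rho$, of the factors multiplying the individual scores. For small $\eta$ this is close to their geometric mean. Under $f_\rho$, the expected geometric mean is a row sum of the $L$-th power of a matrix whose spectral radius is at most one, by \eqref{eq:cond}. It is therefore at most polynomial in $L$. Blocks that refute a model occur at most $|F|$ times and cost a constant factor in total. Restarting handles countably many models, and H\"older's inequality extends the bound to the whole class.

\medskip\noindent
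Theorem~\ref{thm:lower}: We let $D$ consist of the pairs that $\pi$ uses with positive probability. By H\"older's inequality, the risk of $\pi$ in the averaged model is at most the $\rho$-average of its risks in the original models. A discounted value iteration then converts $\pi$ into a rule of $D$ whose spectral radius is no larger than this growth rate allows.

\section{Conclusion}\label{sec:conc}

We have characterised what an adaptive controller can attain under the long-run entropic risk criterion, and shown that ERGA attains all of it. The proofs of Theorems~\ref{thm:upper} and~\ref{thm:lower} use the models only through their weights. They therefore also describe the attainable risks of finitely many reward functions in one known MDP, by taking one weight for each reward function.

Three questions remain. The general restart schedule comes from a compactness argument and carries no rate. The second-order term in Theorem~\ref{thm:rate} is located only between a constant and $\sqrt n$. Lastly, the maximisation over $\rho$ is not concave in general, and we do not give an efficient method for it.

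\appendix
\section*{Appendix A.}

We drop the policy from $\EE_0^\pi$ when it is clear, and write $\tilde w_\theta:=e^{-\gamma g(\theta)}w_\theta$.

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
We use Lemmas~\ref{lem:finite} and~\ref{lem:lsc}, proved below. The graph of $g$ is a subset of the separable metric space $\Theta\times\RR$. Choose $\theta_1,\theta_2,\dots$, with repetitions allowed, such that the points $(\theta_j,g(\theta_j))$ are dense in it.

Apply Lemma~\ref{lem:finite} with $F_j=\{\theta_1,\dots,\theta_j\}$ and $\delta=1/j$ to obtain $\eta_j$, $L_j$ and $C_j\ge1$. In epoch $j$, the policy $\pi$ runs ERGA with $(F_j,\eta_j,L_j)$ from the current information state. The epoch lasts $n_j\ge1$ rounds, where $n_j\ge j\log(C_1\cdots C_{j+1})$.

Fix $\theta=\theta_i$. At the start of any epoch, almost surely, either the product of the factors $\tilde w_\theta(e_t)$ so far is zero, or the information state $(s,B)$ lies in $\cZ_D$ and has $\theta\in B$. Let $j(t)$ be the epoch containing round $t$, and suppose $k=j(n)>i$. Conditioning at the start of each of the epochs $i,\dots,k$ gives
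\[
\log\EE_0\prod_{t=1}^n\tilde w_\theta(e_t)\le c_i+\sum_{j\le k}\log C_j+\sum_{t\le n}\frac1{j(t)},
\]
where the constant $c_i$ accounts for the epochs before $i$. The first sum is at most $n_{k-1}/(k-1)\le n/(k-1)$. Since $j(t)\to\infty$, the right-hand side is $o(n)$. By \eqref{eq:J}, $J(\pi,\theta_i)\le g(\theta_i)$.

For arbitrary $\theta$, take a sequence of the points $(\theta_i,g(\theta_i))$ converging to $(\theta,g(\theta))$. Lemma~\ref{lem:lsc} then gives $J(\pi,\theta)\le g(\theta)$.
\end{proof}

\begin{lemma}\label{lem:power}
Let $M$ be a nonnegative square matrix of size at most $d$, with row sums at most $C_0$ and $r(M)\le1$. Then every row sum of $M^L$ is at most $c_L:=d(1+LdC_0)^d$.
\end{lemma}
\begin{proof}
By Schur's theorem, $M$ is unitarily similar to $T+N$, with $T$ diagonal and $N$ strictly upper triangular. In operator norm $\|T\|\le1$, and $\|N\|\le\|M\|_{\mathrm{Frob}}\le dC_0$. In the expansion of $(T+N)^L$, every product with at least $d$ factors $N$ vanishes. Hence
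\[
\|M^L\|\le\sum_{j<d}\binom Lj(dC_0)^j\le(1+LdC_0)^d .
\]
A row sum of $M^L$ is at most $\sqrt d\,\|M^L\|$.
\end{proof}

\begin{lemma}[Finitely many models]\label{lem:finite}
Assume \eqref{eq:cond}. For every finite $F\subseteq\Theta$ and $\delta>0$ there are $\eta$, $L$ and $C\ge1$ such that ERGA, started from any $(s,B)\in\cZ_D$, satisfies
\[
\EE_0\prod_{t=1}^n\tilde w_\theta(e_t)\le Ce^{\delta n}\qquad\text{for all }n\ge0\text{ and }\theta\in F\cap B .
\]
\end{lemma}
\begin{proof}
\emph{Choice of $L$.} Let $C_0\ge1$ bound $\int\tilde w_\theta(s,a,\cdot)\,d\nu$ over all $\theta\in F$ and $(s,a)$. For $\rho$ supported in $F$, put $M_\rho:=e^{-\gamma\ip{\rho}{g}}W_\rho^{f_\rho}$. Its row sums are at most $C_0$ by H\"older's inequality, and $r(M_\rho)\le1$ by \eqref{eq:cond}. Lemma~\ref{lem:power} applies with $d=|\cZ|$. As $c_L$ is polynomial in $L$, we can fix $L$ with $c_L+2\le e^{\delta L}$.

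\emph{Choice of $\eta$.} Take a rule $f$ and a state $z=(s,B)\in\cZ_D$ with $F':=F\cap B\ne\emptyset$. Run $f$ from $z$ for $L$ rounds under $\PP_0$. Let $\Lambda_\theta:=\prod_{t\le L}\tilde w_\theta(e_t)$, so that $\EE_0\Lambda_\theta\le C_0^L$. Let $H$ be the event that $\Lambda_\theta>0$ for all $\theta\in F'$. On the closed simplex of distributions over $F'$, define
\[
\Psi_\eta(\rho):=\EE_0\Big[\one_H\Big(\sum_\theta\rho(\theta)\Lambda_\theta^\eta\Big)^{1/\eta}\Big],\qquad
\Psi_0(\rho):=\EE_0\Big[\one_H\prod_\theta\Lambda_\theta^{\rho(\theta)}\Big].
\]
Both integrands are continuous in $\rho$ and bounded by the integrable variable $\sum_\theta\Lambda_\theta$. So both functions are continuous. Power means decrease to the geometric mean as $\eta\downarrow0$, and hence $\Psi_\eta\downarrow\Psi_0$ pointwise. By Dini's theorem the convergence is uniform. There are finitely many pairs $(z,f)$, so one $\eta\in(0,1]$ gives $\Psi_\eta\le\Psi_0+1$ for all of them.

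If $\supp\rho=F'$ and $f=f_\rho$, then $\Psi_0(\rho)$ is the sum of row $z$ of $M_\rho^L$. In that case
\begin{equation}\label{eq:block}
\Psi_\eta(\rho)\le c_L+1 .
\end{equation}

\emph{The potential.} Let $\ell_\theta(k)$ be the score after $k$ blocks of ERGA, and let $N_k$ be the number of positive scores. Define
\[
\Phi_k:=C_0^{LN_k}\Big(\sum_{\theta\in F}\ell_\theta(k)^\eta\Big)^{1/\eta}.
\]
If $N_k=0$, then $\Phi_{k+1}=\Phi_k=0$. Otherwise the posterior $\rho$ used in block $k+1$ has support $F\cap B$, where $(s,B)$ is the current information state. With $\Lambda_\theta$ and $H$ referring to that block,
\[
\frac{\Phi_{k+1}}{\Phi_k}=C_0^{-L(N_k-N_{k+1})}\Big(\sum_\theta\rho(\theta)\Lambda_\theta^\eta\Big)^{1/\eta}.
\]
By \eqref{eq:block}, the event $H$ contributes at most $c_L+1$ to the conditional expectation of this ratio. Off $H$ we have $N_{k+1}\le N_k-1$. Since $\eta\le1$, the ratio is then at most $C_0^{-L}\sum_\theta\rho(\theta)\Lambda_\theta$, whose conditional expectation is at most one. Therefore
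\[
\EE_0\ell_\theta(k)\le\EE_0\Phi_k\le(c_L+2)^k\Phi_0\le C_0^{L|F|}|F|^{1/\eta}e^{\delta kL}.
\]
An incomplete last block multiplies the expectation by at most $C_0^L$. The lemma follows with $C=C_0^{L(|F|+1)}|F|^{1/\eta}$.
\end{proof}

\begin{lemma}[Semicontinuity]\label{lem:lsc}
For every policy $\pi$, if $\theta^j\to\theta$ then $J(\pi,\theta)\le\liminf_jJ(\pi,\theta^j)$.
\end{lemma}
\begin{proof}
Fix $\xi\in(0,1)$. Let $u_j:=w_\theta(w_\theta/w_{\theta^j})^{(1-\xi)/\xi}$ on $\{w_\theta>0\}$, and let $u_j:=0$ elsewhere. By (R2), $u_j$ is integrable for large $j$, and then $w_\theta=w_{\theta^j}^{1-\xi}u_j^\xi$ almost everywhere. H\"older's inequality gives
\[
\EE_0\prod_{t\le n}w_\theta(e_t)\le\Big(\EE_0\prod_{t\le n}w_{\theta^j}(e_t)\Big)^{1-\xi}\Big(\max_{s,a}\int u_j\,d\nu\Big)^{\xi n}.
\]
Take logarithms, divide by $\gamma n$, and let $n\to\infty$ and then $j\to\infty$. By (R2),
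\[
J(\pi,\theta)\le(1-\xi)\liminf_jJ(\pi,\theta^j)+\frac\xi\gamma\log\max_{s,a}\int w_\theta\,d\nu .
\]
Now let $\xi\downarrow0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let
\[
D:=\{(z,a)\in\cZ\times\cA:\PP_0^\pi(Z_t=z,A_t=a)>0\text{ for some }t\}.
\]
Given the past and $A_t$, the outcome $Y_t$ has law $\nu$. So every successor of a pair in $D$ is reached with positive probability, and $D$ is a domain.

Fix $\rho\in\cP$ and $\beta>\exp(\gamma\ip{\rho}{J(\pi,\cdot)})$. Let $G_t:=\prod_{j<t}w_\rho(e_j)$. H\"older's inequality and \eqref{eq:J} give
\begin{equation}\label{eq:holder}
\EE_0G_{n+1}\le\prod_{\theta\in\supp\rho}\Big(\EE_0\prod_{t\le n}w_\theta(e_t)\Big)^{\rho(\theta)}=\exp\big(\gamma\ip{\rho}{J_n(\pi,\cdot)}\big).
\end{equation}
Consequently $\sum_t\beta^{-t}\EE_0G_t<\infty$. Almost surely, $G_t>0$ holds exactly when $Z_t\in\cZ_{D,\rho}$, and in that case $(Z_t,A_t)\in D$.

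On $\cZ_{D,\rho}$ define $u_0=0$ and
\[
u_{k+1}(z):=1+\frac1\beta\min_{a:(z,a)\in D}\sum_{z'}W_\rho(z,a,z')u_k(z'),
\]
and set $u_k=0$ elsewhere. The sequence $u_k$ is nondecreasing. Conditioning on the history and on $A_t$ shows that
\[
\EE_0[G_tu_{k+1}(Z_t)]\le\EE_0G_t+\beta^{-1}\EE_0[G_{t+1}u_k(Z_{t+1})].
\]
By induction on $k$, for all $t$,
\[
\EE_0[G_tu_k(Z_t)]\le\sum_{j\ge0}\beta^{-j}\EE_0G_{t+j}<\infty .
\]
Each $z\in\cZ_{D,\rho}$ has $\EE_0[G_t\one\{Z_t=z\}]>0$ for some $t$, so $u_k(z)$ is bounded in $k$.

Thus $u_k$ converges on $\cZ_{D,\rho}$ to a finite fixed point $u\ge1$ of the recursion. Let $f$ be a rule of $D$ that attains the minimum for $u$ on $\cZ_{D,\rho}$. Then $W_\rho^fu=\beta(u-1)\le\beta u$. Since $u$ is strictly positive, $r(W_\rho^f)\le\beta$, and so $\lambda_D(\rho)\le\gamma^{-1}\log\beta$. Letting $\beta$ decrease to $\exp(\gamma\ip{\rho}{J(\pi,\cdot)})$ completes the proof.
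\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:values}]
(a) Call the right-hand side $V'$. For any $\pi$ and $\rho$, we have $\sup_\theta\{J(\pi,\theta)-J^*(\theta)\}\ge\ip{\rho}{J(\pi,\cdot)-J^*}$. Theorem~\ref{thm:lower} therefore gives $V\ge V'$. If $V'=\infty$, there is nothing more to prove. Otherwise, apply Theorem~\ref{thm:upper} with a minimising domain and $g=J^*+V'$.

(b) Under a prior $\alpha$, the entropic risk is $\gamma^{-1}\log\sum_\theta\alpha(\theta)e^{\gamma J_n(\pi,\theta)}$. This differs from $\max_\theta J_n(\pi,\theta)$ by a bounded amount, so its growth rate is $\max_\theta J(\pi,\theta)$. Repeat the proof of (a) with $0$ in place of $J^*$.

(c) Let $\rho$ be uniform on $\{\theta_\varepsilon,\theta_{-\varepsilon}\}$. On the common support,
\[
w_\rho=w_{\theta_0}\sqrt{1-\varepsilon^2\dot p^2/p^2}\ge(1-O(\varepsilon^2))\,w_{\theta_0}.
\]
Monotonicity of the spectral radius gives $\lambda(\rho)\ge J^*(\theta_0)-O(\varepsilon^2)$. Let the two derivatives be $d_1<d_2$. Using the first policy at $\theta_\varepsilon$ and the second at $\theta_{-\varepsilon}$ gives
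\[
\ip{\rho}{J^*}\le J^*(\theta_0)-(d_2-d_1)\varepsilon/2+o(\varepsilon).
\]
Hence $\lambda(\rho)>\ip{\rho}{J^*}$ for small $\varepsilon>0$, and (a) applies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rate}]
Let $v_\rho$, $v_{\min}$ and $c$ be as in Lemma~\ref{lem:perron} below, and put $C_1:=\gamma^{-1}\log(1/v_{\min})$.

\emph{Lower bound.} Iterating \eqref{eq:bellman} gives, for every policy,
\[
\EE_0\Big[v_\rho(S_{n+1})\prod_{t\le n}w_\rho(e_t)\Big]\ge e^{\gamma n\lambda(\rho)}v_\rho(s_1),
\]
with equality for $f_\rho$. For the point mass $\rho=\delta_\theta$, this shows that $J^*(\theta)=\lambda(\delta_\theta)$ and
\begin{equation}\label{eq:oracle}
\big|\inf_\pi J_n(\pi,\theta)-nJ^*(\theta)\big|\le C_1 .
\end{equation}
For general $\rho$, combining it with \eqref{eq:holder} gives $\ip{\rho}{J_n(\pi,\cdot)}\ge n\lambda(\rho)-C_1$. Taking the supremum over $\rho$ and using Corollary~\ref{cor:values}(a), we obtain $\max_\theta\mathcal R_n(\pi,\theta)\ge nV-2C_1$.

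\emph{Upper bound.} The target $g=J^*+V$ satisfies \eqref{eq:cond}. Paths that leave the common support have weight zero and can be ignored. On the support, put $\phi_\theta(e):=\log\tilde w_\theta(e)$. By assumption there is a constant $b$ with $|\phi_\theta(e)-\phi_{\theta'}(e)|\le b$.

The posterior used in round $t$ is $\rho_t(\theta)\propto\exp(\eta\sum_{j<t}\phi_\theta(e_j))$. Hoeffding's lemma gives
\[
\log\sum_\theta\rho_t(\theta)e^{\eta\phi_\theta(e_t)}\le\eta\ip{\rho_t}{\phi(e_t)}+\eta^2b^2/8 .
\]
Summing over $t$ yields the usual exponential weights inequality \citep{cesa}: on every path and for every $\theta$,
\begin{equation}\label{eq:hedge}
\sum_{t\le n}\phi_\theta(e_t)\le\sum_{t\le n}\ip{\rho_t}{\phi(e_t)}+\frac{\log|\Theta|}\eta+\frac{\eta b^2n}8 .
\end{equation}
The distribution proportional to $\rho_te^{\tau\phi(e_t)}$ has $\tau$-derivative of $\ell_1$-norm at most $b$. Hence $\|\rho_{t+1}-\rho_t\|_1\le\eta b$, and $v_{\rho_{t+1}}\le e^{c\eta b}v_{\rho_t}$. The equality case of \eqref{eq:bellman} and condition \eqref{eq:cond} now give
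\[
\EE_0\big[e^{\ip{\rho_t}{\phi(e_t)}}v_{\rho_{t+1}}(S_{t+1})\,\big|\,e_1,\dots,e_{t-1}\big]
\le e^{c\eta b}e^{\gamma(\lambda(\rho_t)-\ip{\rho_t}{g})}v_{\rho_t}(S_t)\le e^{c\eta b}v_{\rho_t}(S_t).
\]
Therefore $\EE_0\exp(\sum_{t\le n}\ip{\rho_t}{\phi(e_t)})\le e^{c\eta bn}/v_{\min}$. Together with \eqref{eq:hedge}, this gives
\[
J_n(\mathrm{ERGA},\theta)\le ng(\theta)+C_1+\frac1\gamma\Big(\frac{\log|\Theta|}\eta+\eta n\Big(\frac{b^2}8+cb\Big)\Big).
\]
Set $\eta=n^{-1/2}$ and use \eqref{eq:oracle}.
\end{proof}

\begin{lemma}[Stability of the Bellman eigenvector]\label{lem:perron}
Under the assumptions of Theorem~\ref{thm:rate}, there are constants $v_{\min}>0$ and $c<\infty$, and vectors $v_\rho\in[v_{\min},1]^{\cS}$, such that $\|\log v_\rho-\log v_{\rho'}\|_\infty\le c\|\rho-\rho'\|_1$ and
\begin{equation}\label{eq:bellman}
\sum_{s'}W_\rho(s,a,s')v_\rho(s')\ge e^{\gamma\lambda(\rho)}v_\rho(s)\qquad\text{for all }s,a,
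\end{equation}
with equality when $a=f_\rho(s)$.
\end{lemma}
\begin{proof}
Each $W_\rho^f$ is irreducible. Its entries are smooth in $\rho$ on the affine hull of the simplex, because the log-likelihood ratios are bounded. The Perron root is simple, so it and the positive right eigenvector $v_\rho^f$, normalised to sum to one, are smooth in $\rho$. By compactness, the finitely many maps $\rho\mapsto\log v_\rho^f$ are bounded and $c$-Lipschitz on the simplex for some $c$.

Let $f$ minimise $r(W_\rho^f)$, with value $r_*$ and eigenvector $v=v_\rho^f$. Suppose \eqref{eq:bellman} fails for $v$ at $(s,a)$. Changing $f(s)$ to $a$ gives a rule $f'$ with $W_\rho^{f'}v\le r_*v$, strictly at $s$. Multiplying by the positive left Perron vector of $W_\rho^{f'}$ gives $r(W_\rho^{f'})<r_*$, a contradiction. So \eqref{eq:bellman} holds for $v$.

If $f'$ is another minimiser, the same multiplication turns $W_\rho^{f'}v\ge r_*v$ into an equality. All minimisers thus share one normalised eigenvector, which we call $v_\rho$.

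Finally, the closed sets $\{\rho:f\text{ is a minimiser}\}$ cover the simplex, and $v_\rho=v_\rho^f$ on each. Any segment can be cut into finitely many consecutive pieces, each with both endpoints in one of these sets. To do so, at the current point choose a set that contains points arbitrarily close ahead of it, and move to the last point of that set on the segment. No set is used twice. Adding the Lipschitz bounds over the pieces proves the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gauss}]
Write $R_i:=-\mu_i+\gamma\sigma_i^2/2$, so that $J^*=\min_iR_i$.

(a) For the upper bound we average over arms with the Thompson sampling probabilities, as in \citet{russo}. Fix $\rho\in\cP$. Let $I_i$ indicate that $i$ is the first minimiser of $R_i$, and put $q_i:=\EE_\rho I_i$. Since $\lambda(\rho)\le\sum_iq_i\lambda_i(\rho)$ and $h\ge0$, formula \eqref{eq:index} gives
\[
\lambda(\rho)-\ip{\rho}{J^*}\le\sum_{i:q_i>0}\Big\{Q_i+\frac{\gamma q_i}{2\bar\kappa_i}-\frac\gamma2\EE_\rho[I_i\sigma_i^2]\Big\},
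\]
where
\[
Q_i:=\EE_\rho\Big[I_i(\mu_i-m_i)-\frac{q_i\kappa_i}{2\gamma}(\mu_i-m_i)^2\Big].
\]
As $\EE_\rho[\kappa_i(\mu_i-m_i)]=0$, we may replace $I_i$ in $Q_i$ by $I_i-q_i\kappa_i/\bar\kappa_i$. Maximising the resulting quadratic pointwise gives
\[
Q_i\le\frac\gamma{2q_i}\EE_\rho\Big[\frac{(I_i-q_i\kappa_i/\bar\kappa_i)^2}{\kappa_i}\Big]=\frac\gamma{2q_i}\EE_\rho[I_i\sigma_i^2]-\frac{\gamma q_i}{2\bar\kappa_i}.
\]
Hence
\[
\lambda(\rho)-\ip{\rho}{J^*}\le\frac\gamma2\sum_{i:q_i>0}\frac{1-q_i}{q_i}\,\EE_\rho[I_i\sigma_i^2]\le\frac{(K-1)\gamma\sigma_{\max}^2}2 .
\]
For the lower bound, let $\rho$ be uniform on the $K$ models in which all variances are $\sigma_{\max}^2$, one arm has mean $\Delta$, and the others have mean zero. By \eqref{eq:index},
\[
\lambda(\rho)-\ip{\rho}{J^*}=\frac{K-1}K\Big(\Delta-\frac{\Delta^2}{2K\gamma\sigma_{\max}^2}\Big).
\]
At $\Delta=K\gamma\sigma_{\max}^2$ this equals $(K-1)\gamma\sigma_{\max}^2/2$. Corollary~\ref{cor:values}(a) gives the claim.

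(b) Let $T_{i,n}$ count the pulls of arm $i$, and let $\tilde\theta$ be the model with arms $\cN(\mu_i-\gamma\sigma_i^2,\sigma_i^2)$. Completing the square gives $w_\theta(i,\cdot)=e^{\gamma R_i}p_{\tilde\theta}(\cdot\mid i)$. Hence
\[
\gamma J_n(\pi,\theta)=\log\EE_{\tilde\theta}\exp\Big(\gamma\sum_iT_{i,n}R_i\Big)\le\gamma n\max_iR_i .
\]
Let $j$ maximise $R_i$. Obtain $\theta'$ from $\tilde\theta$ by lowering the means of the other arms until $j$ is the unique least risky arm. Then $\EE_{\theta'}T_{i,n}=o(n)$ for $i\ne j$, and the two models agree on arm $j$. Changing measure to $\theta'$, and applying Jensen's inequality and the chain rule for the KL divergence, we obtain
\[
\gamma J_n(\pi,\theta)\ge\sum_i\EE_{\theta'}[T_{i,n}]\Big(\gamma R_i-\KL\big(p_{\theta'}(\cdot\mid i),p_{\tilde\theta}(\cdot\mid i)\big)\Big)=\gamma nR_j-o(n).\qedhere
\]
\end{proof}

\end{document}
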